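# LENA-W: With Non-Degenerate Gradient Noise, Self-Triggered Uploads Cost Only a Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

In the LENA framework of Ghadikolaei, Stich and Jaggi (2021), each of $M$ nodes accumulates gradient errors and decides for itself when to upload them. After $T$ rounds, the known guarantee charges this filtering an error of order $T^{-2}$ for quasi-strongly convex objectives, and $T^{-2/3}$ for star-convex and nonconvex ones. We keep the nodes, including their arbitrary drift, and change only the server. Assume smoothness, bounded gradients on the search domain, and noise whose variance is bounded above and away from zero and whose kurtosis is bounded. Then the three terms become exponentially small, $\tilde O(T^{-2})$ and $O(\log(2M)/T)$, respectively, and the leading stochastic terms are unchanged. The constants grow as the noise vanishes. In high dimension and at small target error, no server improves the new terms by more than logarithmic factors in the worst case. For nonconvex objectives we also show that the old term is unavoidable, up to logarithms, if the noise is very small or the kurtosis condition is removed.

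## 1 Introduction

A server and $M$ nodes seek to minimize

$$F(w):=\frac1M\sum_{m\in[M]}f_m(w),\qquad w\in\mathbb R^d, \tag{1}$$

where only node $m$ can compute stochastic gradients of $f_m$. In LENA (Ghadikolaei et al., 2021), a node uploads only when its error memory passes a significance filter with parameter $\beta$. In the other rounds the server uses a *drift* vector supplied earlier by that node. The main theorem of that paper holds for any drift. Its proof uses error feedback, which treats the memory as a perturbation of size

$$B:=\sqrt{\beta(G^2+\sigma^2)},$$

where $G$ bounds the local gradients and $\sigma^2$ is the noise variance.

This view ignores two facts. An upload empties the memory, so the server learns the exact sum of the stochastic gradients computed between any two uploads. Moreover, gradient noise forces an upload about once every

$$D\asymp 1+B^2/\sigma^2$$

rounds, whatever the drift. One may therefore hope that the filter costs only a delay of $D$ rounds.

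The obstacle is selection bias. Upload times depend on the same noise that the server wants to average. The average between two uploads is therefore biased, and this bias need not decrease with $M$. We reduce it to a negligible level with $O(D)$ times a logarithm extra rounds per gradient estimate.

The table lists the number of rounds needed for accuracy $\varepsilon$, without logarithmic factors. The total is the stochastic term plus one of the last two columns. Here $L$ is the smoothness constant, $\kappa=L/\mu$, $R$ bounds the initial distance and $F_0$ the initial gap. The last column assumes noise of variance exactly $\sigma^2>0$ and constant kurtosis.

| Objective | Stochastic term | LENA | This paper |
|---|---|---|---|
| $\mu$-quasi-strongly convex | $\frac{\sigma^2}{\mu M\varepsilon}$ | $\frac{B\sqrt\kappa}{\sqrt{\mu\varepsilon}}+\kappa$ | $D\sqrt\kappa$ |
| star-convex | $\frac{\sigma^2R^2}{M\varepsilon^2}$ | $\frac{B\sqrt LR^2}{\varepsilon^{3/2}}+\frac{LR^2}{\varepsilon}$ | $D\sqrt{LR^2/\varepsilon}$ |
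| nonconvex, $\mathbb E\lVert\nabla F\rVert^2\le\varepsilon$ | $\frac{\sigma^2LF_0}{M\varepsilon^2}$ | $\frac{BLF_0}{\varepsilon^{3/2}}+\frac{LF_0}{\varepsilon}$ | $\frac{DLF_0}{\varepsilon}$ |

The original theorem collects its parameters in a single constant. The LENA column displays the dependence that error-feedback analysis gives for a memory of size $B$ (compare Danilova and Gorbunov, 2022, Corollary 2.3).

We contribute the following.

- We give a server, LENA-W, that attains the last column for every drift rule. The original analysis already assumes that the variance equals $\sigma^2$. We need it to be positive, and we add a kurtosis bound. In the two convex cases we need bounded gradients only on a ball.
- We prove that the last column is optimal up to logarithms among all randomized servers, for $M\ge2$, high dimension and small $\varepsilon$. The strongly convex bound also needs $\kappa\ge96$ and $G\ge12\mu R$.
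- For nonconvex objectives we determine the cost of the filter up to logarithms at every noise level, and show that the kurtosis condition cannot simply be dropped.

Section 2 discusses earlier work, Section 3 describes the method, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

**Notation:** $[M]=\{1,\dots,M\}$, $\|\cdot\|$ is the Euclidean norm, and $\Pi_Q$ is the projection onto $Q$. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms.

## 2 Related Work

### 2.1 Compression with Error Feedback

The closest general guarantees use a bound on the memory (Stich and Karimireddy, 2020; Sahu et al., 2021; Danilova and Gorbunov, 2022). They contain the same higher-order terms as LENA. For contractive compressors, EControl (Gao et al., 2024) removes heterogeneity assumptions and ADEF (Gao et al., 2026) adds acceleration. Both keep a term of order $\varepsilon^{-3/2}$ on stochastic convex problems. Berg Thomsen et al. (2026) give tight analyses of specific error-feedback methods. NEOLITHIC (Huang et al., 2022) avoids a polynomial higher-order term by having the nodes repeatedly transmit one vector on a common schedule. These last four works concern other node protocols.

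### 2.2 Skipping Uploads

**Scheduled uploads.** If all nodes can be made to upload every $D$ rounds, minibatch SGD and its accelerated version (Lan, 2012; Ghadimi and Lan, 2013) give the last column of the table for nonconvex and convex objectives. Our result says that self-triggered nodes lose only logarithms against this benchmark. Tyurin and Richtárik (2023) also hold the iterate fixed while gradients arrive at different speeds, but their arrival times do not depend on the sampled gradients.

**Adaptive uploads.** LAG (Chen et al., 2018), LASG (Chen et al., 2020) and SPARQ-SGD (Singh et al., 2020) use other triggers. We know of no earlier guarantee for LENA's nodes that removes the error-feedback term.

### 2.3 Borrowed Techniques

The waiting time $B^2/\sigma^2$ is familiar from event-based sampling (Åström and Bernhardsson, 2002). Our estimator combines Wald's identities with predictable weights, an idea used for adaptively collected data by Deshpande et al. (2018) and Hadad et al. (2021). Random interpolation, which permits acceleration under star-convexity, comes from continuized acceleration (Even et al., 2021; Wang and Wibisono, 2023). See also Zhang and Cutkosky (2024).

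The lower bounds use a smoothed maximum (Guzmán and Nemirovski, 2015), a radial term against distant queries (Bubeck et al., 2019), and randomly rotated chains with gates (Carmon et al., 2020; Arjevani et al., 2023). In the nonconvex chains of Carmon et al. (2020) and Kornowski (2026), the Lipschitz constant exceeds the target gradient norm by a polynomial factor. We construct a chain in which the factor is logarithmic.

## 3 Algorithm — LENA-W

**The nodes.** In round $t$ the server broadcasts $w^t$. Node $m$ draws a stochastic gradient $g_m^t$ and tests

$$\|e_m^t+g_m^t-q_m^{t-1}\|^2\ge\beta\|g_m^t\|^2. \tag{2}$$

If (2) holds, it sets $v_m^t=e_m^t+g_m^t$, chooses a new drift $q_m^t$, and uploads both. Otherwise it is silent and $v_m^t=q_m^t=q_m^{t-1}$. In either case

$$e_m^{t+1}=e_m^t+g_m^t-v_m^t,\qquad e_m^0=0. \tag{3}$$

The server knows the initial drifts, and hence every $v_m^t$. A new drift may depend arbitrarily on everything observed so far.

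This is LENA's protocol with the step size factored out. The original pseudocode has $v_m^{t-1}$ in place of $q_m^{t-1}$ in (2), and the two differ only just after an upload. Our upper bound holds for both versions, since its proof examines the test only after a silent round.

**Estimating a gradient.** Suppose a node stops after one $\pm1$ noise sample if that sample is positive, and after two otherwise. The sample mean then has bias $1/4$. The following procedure avoids this effect by fixing the weight of each window before the window starts. The integer $D$ is defined in (5).

> **Algorithm 1** Estimate$(y,n,J)$, where $n\ge3D$
>
> Set $n_1=n$ and $n_2=\dots=n_J=3D$. Broadcast $y$ until the following is complete for every node $m$.
> 1. Let $t_0$ be the node's first upload round during this call. Set $\rho_0=1$.
> 2. For $j=1,\dots,J$, let $t_j$ be its first upload round with $t_j\ge t_{j-1}+n_j$, and set
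> $$N_j=t_j-t_{j-1},\quad S_j=\sum_{t=t_{j-1}+1}^{t_j}v_m^t,\quad c_j=\frac{\rho_{j-1}}{n_j},\quad\rho_j=\rho_{j-1}-c_jN_j.$$
> 3. Set $\hat g_m=\sum_{j=1}^Jc_jS_j+\rho_JS_1/N_1$.
>
> Return $\hat g=\frac1M\sum_m\hat g_m$.

The number $\rho_j$ is the weight still missing after $j$ windows, and it may be negative. Each short window corrects the overshoot of the preceding one. Only the last term of $\hat g_m$ is biased, and its coefficient decays geometrically in mean square.

**Updating the parameter.** For nonconvex objectives the server takes steps $x_k=x_{k-1}-\hat g_k/L$, where $\hat g_k$ is the estimate at $x_{k-1}$. In the other cases it uses the following routine on a ball $Q$.

> **Algorithm 2** Stage$(x_0,K,n)$
>
> Set $z_0=x_0$ and $J=1+\lceil\log_4(MK)\rceil$. For $k=1,\dots,K$:
> 1. Draw $s_k=U_k^{2/(k-1)}$ with $U_k$ uniform on $[0,1]$, taking $s_1=0$.
> 2. Set $y_k=z_{k-1}+s_k(x_{k-1}-z_{k-1})$ and $\hat g_k=$ Estimate$(y_k,n,J)$.
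> 3. Set $z_k=\Pi_Q\big(z_{k-1}-\frac{k}{4L}\hat g_k\big)$ and $x_k=y_k+\frac2{k+1}(z_k-z_{k-1})$.
>
> Return $x_K$.

LENA-W also has a deadline $T$. If it has not finished by then, it returns $w^0$.

## 4 Main Assumptions and Results

**Assumption 1 (Smoothness).** Each $f_m$ is differentiable, and $F$ is bounded below with an $L$-Lipschitz gradient. We write $F^\star=\inf F$.

**Assumption 2 (Quasi-strong convexity).** For a minimizer $w^\star$, some $\mu\ge0$ and all $w$,
$$F(w)-F^\star\le\langle\nabla F(w),w-w^\star\rangle-\tfrac\mu2\|w-w^\star\|^2.$$
The case $\mu=0$ is star-convexity.

**Assumption 3 (Non-degenerate noise).** We have $g_m^t=\nabla f_m(w^t)+\xi_m^t$. Given the past, the $\xi_m^t$ are independent across nodes and centered, with laws depending only on $m$ and $w^t$. Each of these laws satisfies

$$0<\sigma_0^2\le\mathbb E\|\xi\|^2\le\sigma^2,\qquad\mathbb E\|\xi\|^4\le\chi\,(\mathbb E\|\xi\|^2)^2. \tag{4}$$

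The noise assumption of Ghadikolaei et al. (2021) has $\sigma_0=\sigma$ and no fourth-moment condition. Bounded noise with $\|\xi\|\le c\sigma_0$ has $\chi\le c^2$, and Gaussian noise has $\chi\le3$.

In cases C1 and C2 below, $Q$ is the ball of radius $R\ge\|w^0-w^\star\|$ around $w^0$. In case C3, $Q=\mathbb R^d$ and $F_0\ge F(w^0)-F^\star$. Define

$$D:=512\left\lceil1+\chi+512\,\beta\,(1+G^2/\sigma_0^2)\right\rceil. \tag{5}$$

**Proposition 1.** *Let Assumptions 1 and 3 hold, and let $\|\nabla f_m\|\le G$ on $Q$ for all $m$. For every drift rule, LENA-W with the parameters of Appendix B returns a point $\hat w$ within $T$ rounds, with the following guarantees.*

*C1: If Assumption 2 holds with $\mu>0$ and $\varepsilon\le\mu R^2/2$, then $\mathbb EF(\hat w)-F^\star\le\varepsilon$ with*
$$T=O\left(\frac{\sigma^2}{\mu M\varepsilon}+D\sqrt\kappa\,\log(2M\kappa)\log\frac{\mu R^2}{\varepsilon}\right).$$

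*C2: If Assumption 2 holds with $\mu=0$ and $\varepsilon\le LR^2$, then $\mathbb EF(\hat w)-F^\star\le\varepsilon$ with*
$$T=O\left(\frac{\sigma^2R^2}{M\varepsilon^2}+D\sqrt{\frac{LR^2}{\varepsilon}}\,\log\frac{2MLR^2}{\varepsilon}\right).$$

*C3: Without convexity, if $\varepsilon\le LF_0$, then $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon$ with*
$$T=O\left(\frac{\sigma^2LF_0}{M\varepsilon^2}+\frac{DLF_0}{\varepsilon}\log(2M)\right).$$

Solving for $\varepsilon$, the filter contributes errors of order

$$LR^2\exp\left(-\Omega\Big(\frac{T}{D\sqrt\kappa\log(2M\kappa)}\Big)\right),\qquad\tilde O\left(\frac{D^2LR^2}{T^2}\right),\qquad\frac{DLF_0\log(2M)}{T}.$$

For $\sigma_0=\sigma$, $\chi=O(1)$ and small $\varepsilon$, the table shows how large $\beta$ may be before linear speedup in $M$ is lost. Up to logarithms, the admissible value grows by factors $M\sqrt\kappa$, $M\sqrt{LR^2/\varepsilon}$ and $M$ in the three cases.

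Restricting the gradient bound to $Q$ matters in C1, since no function satisfying Assumption 2 with $\mu>0$ has globally bounded gradients. On a ball, the bound is automatic for smooth $f_m$.

**Upload intervals.** Ghadikolaei et al. (2021) argue heuristically that noise prevents the upload frequency from vanishing. Lemma 1 proves this for every drift rule while the broadcast point is held fixed. We make no claim on the total number of uploads, since a poor drift can trigger one in every round.

**Optimality.** A general server may choose its broadcasts and output as arbitrary measurable functions of a private random seed and the contents, senders and times of past uploads.

**Proposition 2.** *Fix $M\ge2$, $\beta,G,L>0$, $\sigma_0=\sigma>0$ and $\chi=1$, together with the constants $\mu,R$ or $F_0$ of the case considered. Suppose a server reaches accuracy $\varepsilon$ within $T$ rounds in every dimension, for every problem satisfying the hypotheses of that case of Proposition 1, and for every drift rule in (2). For all $\varepsilon$ below a positive threshold that does not depend on $M$, the following hold.*

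*C1: If $\kappa\ge96$ and $G\ge12\mu R$, then $T=\Omega(D\sqrt\kappa)$.*

*C2: $T=\Omega\big(D\sqrt{LR^2/\varepsilon}\big)$.*

*C3: With $P=LF_0/\varepsilon$, and a threshold that is also independent of $\sigma$,*
$$T=\Omega\left(\frac{P}{\log P}\max\left\{1,\min\left\{\frac{B^2}{\sigma^2},\frac{B}{\sqrt{\varepsilon\log P}}\right\}\right\}\right).$$
*If the server must also succeed without the fourth-moment condition in (4), then, for every $\sigma$,*
$$T=\Omega\left(\frac{\sqrt\beta\,G\,LF_0}{\varepsilon^{3/2}\log^{3/2}P}\right).$$

The hard instances use constant drifts. Since the threshold is independent of $M$, these bounds cover large networks, where the stochastic term is negligible.

Proposition 1 is weak for very small noise, and C3 shows that the old rate is then the right one. Indeed, (2) and (3) give $\mathbb E\|e_m^t\|^2\le B^2$. Averaging the $v_m^t$ over all nodes and over $n$ rounds at a fixed point therefore has mean squared error $O(\sigma^2/(Mn)+B^2/n^2)$. Inequality (8) below then recovers LENA's nonconvex rate. With the better of the two servers, the nonconvex cost of the filter, for $\sigma_0=\sigma$ and $\chi=O(1)$, is
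$$\tilde\Theta\left(\frac{LF_0}{\varepsilon}\max\left\{1,\min\left\{\frac{B^2}{\sigma^2},\frac B{\sqrt\varepsilon}\right\}\right\}\right).$$

## 5 Conclusions

With non-degenerate noise of bounded kurtosis, a server can turn LENA's uploads into almost unbiased gradient estimates, for any drift. The filter then acts as a delay, and the polynomial error-feedback terms disappear. The server needs bounds on the problem constants, and we have not optimized numerical constants or run experiments. The logarithmic gaps remain open.

## A Waiting Times and the Estimator

**Lemma 1.** *Suppose the server broadcasts a fixed $y\in Q$ from round $t$ onward. Let $W$ be the number of consecutive silent rounds of node $m$ starting with $t$. Conditionally on any history before round $t$, we have $\mathbb Ee^{W/D}\le2$. In particular, $\mathbb EW\le D$ and $\mathbb EW^2\le2D^2$.*

*Proof.* Put $h=D/512\ge2$. Let $\xi_1,\dots,\xi_h$ be the next noise vectors. They are i.i.d., with variance $s^2\ge\sigma_0^2$. If the node is silent for $h$ rounds, its drift stays constant, and the vector tested in the last of them is

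$$Y=a+\sum_{i=1}^h\xi_i,\qquad a=e_m^t+h\big(\nabla f_m(y)-q_m^{t-1}\big).$$

Use this formula to define $Y$ on all outcomes. The vector $a$ is fixed by the history, so $V:=\mathbb E\|Y\|^2=\|a\|^2+hs^2$. Expanding the fourth power and using $h\ge\chi$ gives

$$\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le h\chi s^4+3h^2s^4\le4h^2s^4.$$

Hence $\mathbb E\|Y\|^4\le8\|a\|^4+32h^2s^4\le32V^2$. By the Paley–Zygmund inequality, $\|Y\|^2\ge V/2$ with probability at least $1/128$.

By Markov's inequality, the last gradient $g$ satisfies $\|g\|^2\le256(G^2+s^2)$ except with probability $1/256$. Also $V/2\ge256\beta(G^2+s^2)$ by (5). Thus an upload occurs within the $h$ rounds with probability at least $p=1/256$.

This holds for every history. So $W/h$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $p$. Since $h/D=p/2$ and $e^{-p/2}\ge1-p/2$,

$$\mathbb Ee^{W/D}\le\frac{p}{e^{-p/2}-(1-p)}\le2.$$

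The moment bounds follow from $e^x\ge1+x+x^2/2$ for $x\ge0$. ∎

**Lemma 2.** *Let $y\in Q$ and $\nu=2\sigma^2/(Mn)$. Conditionally on the history at the start of the call, Algorithm 1 returns $\hat g=\nabla F(y)+\zeta+b$, where*
$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le\nu,\qquad\mathbb E\|b\|^2\le4^{1-J}M\nu.$$
*Its duration $\mathcal T$ satisfies $\mathbb E\exp\big((\mathcal T-\bar t)/D\big)\le1$, where*
$$\bar t=1+n+3D(J-1)+D\ln(2^{J+1}M).$$

*Proof.* Fix a node, and write $\tau=3D$ and $W_j=N_j-n_j$. The round $t_{j-1}+n_j$ is known at time $t_{j-1}$. Lemma 1 therefore applies to $W_j$, conditionally on the history through $t_{j-1}$.

The memory is empty after rounds $t_{j-1}$ and $t_j$. Summing (3) gives $S_j=N_j\nabla f_m(y)+Z_j$, where $Z_j$ is the sum of the noise in window $j$. Since $\sum_jc_jN_j=1-\rho_J$,

$$\hat g_m-\nabla f_m(y)=\underbrace{\sum_jc_jZ_j}_{\zeta_m}+\underbrace{\rho_JZ_1/N_1}_{b_m}.$$

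We have $\rho_j=-\rho_{j-1}W_j/n_j$. Consequently,

$$\mathbb E\rho_1^2\le\frac{\tau^2}{4n^2},\qquad\mathbb E[\rho_j^2\mid\text{history through }t_{j-1}]\le\frac{\rho_{j-1}^2}4. \tag{6}$$

Write $\zeta_m=\sum_tc_m(t)\xi_m^t$, where $c_m(t)$ is the weight of the window containing $t$, or zero outside the windows. This weight is known before round $t$. The conditional mean of $N_j$ is at most $n_j+D\le4n_j/3$, so (6) gives

$$\sum_t\mathbb Ec_m(t)^2=\sum_j\mathbb E[c_j^2N_j]\le\frac4{3n}+\frac4{3\tau}\cdot\frac{\tau^2}{3n^2}\le\frac2n.$$

Thus $\zeta_m$ is a square-integrable martingale sum, with mean zero and second moment at most $2\sigma^2/n$. Different $\zeta_m$ are orthogonal, because the noises are conditionally independent. Their average $\zeta$ has the stated properties.

Next, $|\rho_1|/N_1=W_1/(nN_1)\le1/n$. Apply (6) to windows $J,\dots,2$, and use Wald's bound $\mathbb E\|Z_1\|^2\le\sigma^2\mathbb EN_1$. This yields

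$$\mathbb E\|b_m\|^2\le4^{1-J}\frac{\mathbb E\|Z_1\|^2}{n^2}\le4^{1-J}\frac{2\sigma^2}n.$$

By convexity the same bound holds for the average $b$.

Finally, the node finishes after $1+n+(J-1)\tau+\sum_{j=0}^JW_j$ rounds, where $W_0$ is its initial silence. Iterating Lemma 1 gives $\mathbb E\exp(\sum_jW_j/D)\le2^{J+1}$. Bound the maximum of these exponentials over the nodes by their sum. ∎

## B Proof of Proposition 1

### B.1 One Stage

**Lemma 3.** *Let Assumption 2 hold, let $x_0\in Q$, and let $\mathbb E\|x_0-w^\star\|^2\le r^2$. Set*
$$n=\max\left\{3D,\left\lceil\frac{\sigma^2K^3}{ML^2r^2}\right\rceil\right\}.$$
*Then all points of Algorithm 2 lie in $Q$, and $\mathbb EF(x_K)-F^\star\le25Lr^2/K^2$.*

*Proof.* Put $a_k=k/(4L)$, $A_k=k(k+1)/(8L)$ and $\theta_k=a_k/A_k=2/(k+1)$.

*Feasibility.* We claim that $x_k=\theta_kz_k+(1-\theta_k)p_k$ for some $p_k\in Q$. This holds for $k=1$, since $y_1=z_0$ and $x_1=z_1$. If it holds for $k-1$, then $y_k$ is a convex combination of $z_{k-1}$ and $p_{k-1}$. Its weight on $z_{k-1}$ is $1-s_k+s_k\theta_{k-1}\ge\theta_k$. The update for $x_k$ moves weight $\theta_k$ from $z_{k-1}$ to $z_k$, which proves the claim. In particular, Lemma 2 applies at every $y_k$.

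*Random interpolation.* For $k\ge2$, condition on the past before $s_k$ is drawn, and put $\varphi(s)=F(z_{k-1}+s(x_{k-1}-z_{k-1}))$. The variable $s_k$ has density $\lambda s^{\lambda-1}$, with $\lambda=(k-1)/2=A_{k-1}/a_k$. Integration by parts gives $\mathbb E[s_k\varphi'(s_k)]=\lambda(\varphi(1)-\mathbb E\varphi(s_k))$. Equivalently,

$$a_k\mathbb E\langle\nabla F(y_k),z_{k-1}-y_k\rangle=A_{k-1}\mathbb E[F(y_k)-F(x_{k-1})].$$

This also holds for $k=1$. Adding Assumption 2 at $y_k$ gives

$$A_k\mathbb E[F(y_k)-F^\star]-a_k\mathbb E\langle\nabla F(y_k),z_{k-1}-w^\star\rangle\le A_{k-1}\mathbb E[F(x_{k-1})-F^\star]. \tag{7}$$

*Potential.* Let $\Delta_k=z_k-z_{k-1}$ and $d_k=\hat g_k-\nabla F(y_k)=\zeta_k+b_k$. Smoothness, the inequality $LA_k\theta_k^2\le1/2$, and the optimality condition of the projection give

$$A_kF(x_k)\le A_kF(y_k)+a_k\langle\nabla F(y_k),\Delta_k\rangle+\tfrac14\|\Delta_k\|^2,$$

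$$a_k\langle\hat g_k,z_k-w^\star\rangle\le\tfrac12\|z_{k-1}-w^\star\|^2-\tfrac12\|z_k-w^\star\|^2-\tfrac12\|\Delta_k\|^2.$$

Add these inequalities, use $-a_k\langle d_k,\Delta_k\rangle\le a_k^2\|d_k\|^2+\frac14\|\Delta_k\|^2$, and apply (7). For

$$\Phi_k=A_k\mathbb E[F(x_k)-F^\star]+\tfrac12\mathbb E\|z_k-w^\star\|^2,$$

we obtain

$$\Phi_k\le\Phi_{k-1}+a_k^2\mathbb E\|d_k\|^2-a_k\mathbb E\langle b_k,z_{k-1}-w^\star\rangle.$$

The choice of $J$ gives $\mathbb E\|b_k\|^2\le\nu/K$, and so $\mathbb E\|d_k\|^2\le4\nu$. By Young's inequality the last term is at most $\Phi_{k-1}/K+a_k^2\nu/2$. Hence

$$\Phi_k\le(1+1/K)\Phi_{k-1}+\tfrac92a_k^2\nu,\qquad\Phi_K\le e\left(\frac{r^2}2+\frac{9K^3\nu}{32L^2}\right).$$

Dividing by $A_K\ge K^2/(8L)$ bounds the expected gap by $11Lr^2/K^2+7K\nu/L$. The choice of $n$ makes this at most $25Lr^2/K^2$. ∎

### B.2 The Three Cases

First ignore the deadline. In each case we reach accuracy $\varepsilon/2$. Let $T_0$ be the sum of the deterministic numbers $\bar t$ over all calls of Algorithm 1.

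**C1.** Assumption 2 implies $F(w)-F^\star\ge\frac\mu2\|w-w^\star\|^2$. To see this, note that $[F(w^\star+t(w-w^\star))-F^\star]/t$ tends to zero as $t\downarrow0$ and has derivative at least $\frac\mu2\|w-w^\star\|^2$.

Take $K=\lceil15\sqrt\kappa\rceil$. Lemma 3 gives expected gap at most $\mu r^2/8$, and hence expected squared distance at most $r^2/4$. Starting from $w^0$, run $I=\lceil\log_4(\mu R^2/\varepsilon)\rceil$ successive stages, with $r=R,R/2,R/4,\dots$ and the same $Q$. The final expected gap is at most $\mu R^24^{-I}/2\le\varepsilon/2$. Summing a geometric series,

$$T_0=O\left(\frac{\sigma^2K^44^I}{ML^2R^2}+IKD\log(2MK)\right),$$

which has the stated order.

**C2.** Run one stage from $w^0$ with $r=R$ and $K=\lceil\sqrt{50LR^2/\varepsilon}\rceil$. The expected gap is at most $\varepsilon/2$, and

$$T_0=O\left(\frac{\sigma^2K^4}{ML^2R^2}+KD\log(2MK)\right).$$

**C3.** Start at $x_0=w^0$, and take

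$$K=\lceil8LF_0/\varepsilon\rceil,\qquad n=\max\{3D,\lceil32\sigma^2/(M\varepsilon)\rceil\},\qquad J=1+\lceil\log_4M\rceil.$$

Smoothness gives

$$F(x_k)\le F(x_{k-1})-\frac{\|\nabla F(x_{k-1})\|^2}{2L}+\frac{\|\hat g_k-\nabla F(x_{k-1})\|^2}{2L}. \tag{8}$$

Return a uniformly chosen point among $x_0,\dots,x_{K-1}$. Summing (8) and using Lemma 2 bounds its expected squared gradient norm by $2LF_0/K+4\nu\le\varepsilon/2$. Here $T_0=O(K(n+D\log(2M)))$.

**The deadline.** Multiply the conditional exponential moments from Lemma 2 and apply Markov's inequality. The total duration exceeds $T_0+Du$ with probability at most $e^{-u}$.

The error of $w^0$ is at most $LR^2/2$ in C1 and C2, and at most $2LF_0$ in C3. Choose $u=\ln(LR^2/\varepsilon)$ and $u=\ln(4LF_0/\varepsilon)$, respectively, and set $T=\lceil T_0+Du\rceil$. Returning $w^0$ at the deadline adds at most $\varepsilon/2$ to the expected error. In every case $Du$ is absorbed in the stated bound. ∎

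## C Proof of Proposition 2

We take $w^0=0$. Symbols other than the problem constants are local to this appendix.

### C.1 Reduction to a Chain

Consider functions $h_U(s,x)$ on $\mathbb R\times\mathbb R^{d_1}$, indexed by matrices $U=(u_1,\dots,u_K)$ with orthonormal columns. Call a point *$j$-blind* if $\|x\|>\varrho$, or if $|\langle u_i,x\rangle|\le\gamma$ for all $i\ge j$.

The family is a *chain* if, for each $j\le K$, its gradient at $j$-blind points is a function of $s,x,u_1,\dots,u_j$ alone. The positive constants $\gamma,\varrho$ must not depend on $d_1$. Rescaling preserves this property.

**Lemma 4.** *Let $h_U$ be an $H$-Lipschitz chain with $H\le G/4$. Let $\mu=0$, or let $0<12\mu R\le G$. Put*
$$\Lambda=\max\left\{1,\min\left\{\frac{B^2}{32\sigma^2},\frac B{6H}\right\}\right\}.$$
*For any server and any $T<K\Lambda$, there is a problem with $F=h_U+\frac\mu2\|w\|^2$ on which the output is $K$-blind with probability at least $3/4$. The problem has constant drifts, satisfies the gradient bound on $Q$, and has noise with $\sigma_0=\sigma$ and $\chi=1$. Without the fourth-moment condition, the same holds with $\Lambda=\sqrt\beta G/(6H)$.*

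*Proof.* Let $w$ consist of a scalar $w_1$, the block $(s,x)$, and $d_2$ further coordinates. Put $c=M/\lceil M/2\rceil\in[1,2]$ and $c'=M/\lfloor M/2\rfloor\le3$. Give the first $\lceil M/2\rceil$ nodes and the remaining nodes, respectively, the functions

$$c\big(h_U+Gw_1/4\big),\qquad c'\big(\tfrac\mu2\|w\|^2-Gw_1/4\big).$$

Their average is $F$, and their gradients have norm at most $G$ on $Q$. The first group uses the gradient of $cGw_1/4$ as its constant drift. The second group uses zero drift.

Each noise vector is $\sigma$ times a uniformly random signed coordinate vector in the last block. For large $d_2$, with probability at least $7/8$ no node draws the same coordinate twice in $T$ rounds. Fix such a noise outcome and the server's seed.

*Uploads are synchronized and rare.* After $k$ rounds of accumulation, a node of the first group tests a vector of squared norm

$$c^2\Big\|\sum\nabla h_U\Big\|^2+k\sigma^2\le c^2k^2H^2+k\sigma^2.$$

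Its threshold is $\beta(c^2G^2/16+c^2\|\nabla h_U\|^2+\sigma^2)\ge c^2B^2/16$. The tested norm and the threshold are the same for all nodes of the group, so they upload together. An upload requires $k\ge\Lambda$. The group therefore uploads at most $K-1$ times.

*Each upload reveals at most one direction.* Draw $U$ uniformly. Consider a modified run in which a round preceded by exactly $j-1$ uploads of the first group uses the gradient formula for $j$-blind points. Stop this run if a $K$-th upload occurs.

Let $w^{t,j}$ be the server's point at time $t$ in the modified run if the first group is silenced after its $(j-1)$-th upload. The time $t=T$ denotes the output. This point depends only on $u_1,\dots,u_{j-1}$. Given these vectors, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives

$$\Pr(w^{t,j}\text{ is not }j\text{-blind})\le\frac{K\varrho^2}{\gamma^2(d_1-K)}.$$

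For large $d_1$, all $(T+1)K$ of these points are blind with probability at least $7/8$. On that event, induction on $t$ shows that the modified and true runs agree. The output is then $j$-blind for some $j\le K$, and hence $K$-blind. Averaging over $U$ yields a fixed instance with probability at least $3/4$.

For the last claim, let the noise be zero except with probability $1/(8MT)$, in which case it is $\pm\sigma\sqrt{8MT}$ times the last coordinate vector. Its variance is exactly $\sigma^2$. With probability at least $7/8$ no noise occurs, and the preceding argument applies with $\sigma=0$. ∎

It now suffices to construct chains whose $K$-blind points have error at least $2\varepsilon$.

### C.2 Convex Objectives

Put $\gamma=1/(12K^{3/2})$ and $\varrho=4$. Let $h$ be the Moreau envelope, with parameter $\gamma/2$, of

$$\Psi(x)=\max\Big\{\max_{i\le K}\big(\langle u_i,x\rangle-4i\gamma\big),\ 2\|x\|-3\Big\}.$$

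Then $h$ is convex, $2$-Lipschitz and $(2/\gamma)$-smooth. The proximal point $x^+$ lies within $\gamma$ of $x$, and $\Psi(x^+)\le h(x)\le\Psi(x)$.

Let $x$ be $j$-blind. On the ball of radius $\gamma$ around $x$, every term with $i>j$ is dominated by the $j$-th term if $\|x\|\le4$, and by the radial term otherwise. Deleting those terms does not change $x^+$ or $\nabla h(x)$. Thus $h$ is a chain.

At $K$-blind points, $h\ge-6K\gamma=-1/(2\sqrt K)$. At the unit vector $-K^{-1/2}\sum_iu_i$, we have $h\le-1/\sqrt K$. Also, $h(0)<0$, and $h(x)>0$ for $\|x\|>2$.

Use $h_U(s,x)=a\eta\,h(x/\eta)$ with $a=L\eta/(48K^{3/2})$. This function is $L/2$-smooth and $H$-Lipschitz with $H=2a$. For $0\le\mu\le L/2$, the objective $F$ is $L$-smooth and has a minimizer of norm at most $2\eta$. Its gap at $K$-blind points is at least

$$\frac{L\eta^2}{96K^2}-\frac{\mu\eta^2}2.$$

For C1, take $K=\lfloor\sqrt{\kappa/96}\rfloor$ and $\eta=2\sqrt{\varepsilon/\mu}$. For C2, take $\eta=R/2$ and $K=\lfloor\sqrt{LR^2/(768\varepsilon)}\rfloor$.

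In both cases the gap is at least $2\varepsilon$, and $H\to0$ as $\varepsilon\to0$. For small $\varepsilon$ we therefore have $2\eta\le R$, $H\le G/4$ and $\Lambda=\max\{1,B^2/(32\sigma^2)\}=\Theta(D)$. Lemma 4 proves C1 and C2.

### C.3 Nonconvex Objectives

A server can provoke early uploads by querying points where $\nabla h_U$ is large. We therefore need a chain whose gradient is small everywhere.

**Lemma 5.** *There are absolute constants $c_0,C_0>0$ with the following property. For every $K\ge2$, there is a $C_0$-Lipschitz, $C_0$-smooth chain with $h_U(0)-\inf h_U\le K+2$ whose gradient norm at $K$-blind points is at least $c_0/V$, where $V=\sqrt{1+\log_2K}$.*

*Proof.* **Construction.** Put $A=24$ and $\gamma=K^{-1/2}$. Let $b_i$ be the largest power of two dividing $i$. For $i\in[K]$, define the ramp

$$\omega_i(s)=A\int_{-\infty}^s\max\{0,\min\{1,\ t-i,\ i+5b_i-t\}\}\,dt.$$

Fix a smooth nondecreasing function $\Gamma$ with $\Gamma'\le1$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$. For $y\in\mathbb R^K$, put

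$$S_i=\sum_{l\ge i}(|y_l|-\gamma)_+^2,\qquad\Gamma_1=1,\qquad\Gamma_i=\Gamma(S_{i-1})\quad(i\ge2).$$

Note that $S_i\le4$ implies $\|y_{\ge i}\|\le3$. Let $\phi(0)=0$, and let $\phi'$ be $-1$ up to $K+1$, $+1$ from $K+2$ on, and linear in between. Define

$$r_i=\omega_i(s)-\Gamma_iy_i,\qquad N=\sqrt{1+\|r\|^2},\qquad f(s,y)=\phi(s)+16N.$$

Then $f(0)-\inf f\le K+2$.

If $|y_l|\le\gamma$ for all $l\ge j$, then $\Gamma_i$ vanishes near $y$ for every $i>j$. Moreover, the coordinates $l\ge j$ contribute nothing to any $S_i$ or $\nabla S_i$. Hence $\partial_{y_l}f=0$ for $l>j$, and $\nabla f$ depends only on $s,y_1,\dots,y_j$.

**Regularity.** At any $s$, at most three ramps with a given value of $b_i$ are increasing. Thus $\|\omega'\|\le\sqrt3AV$ and, almost everywhere, $\|\omega''\|\le\sqrt3AV$.

The map $y\mapsto(\Gamma_iy_i)_i$ has Jacobian $v\mapsto(\Gamma_iv_i+y_i\langle\nabla\Gamma_i,v\rangle)_i$. We have $\|\nabla S_i\|=2\sqrt{S_i}$, and $\nabla S_i$ is $2$-Lipschitz. So each $\nabla\Gamma_i$ is bounded by $4$ and is $O(1)$-Lipschitz. It vanishes unless $i$ belongs to the final segment $I(y)=\{i\ge2:S_{i-1}\le4\}$, on which $y$ has norm at most $3$. The Jacobian therefore has norm at most $13$.

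If $\|y-y'\|\le1$, one of $I(y),I(y')$ contains the other, and both points have norm at most $4$ on the larger set. Changing the factors $\Gamma_i$, $y_i$ and $\nabla\Gamma_i$ one at a time changes the Jacobian by $O(\|y-y'\|)$. It follows that $\tilde f(s,y)=f(s/V,y)$ is $O(1)$-Lipschitz and $O(1)$-smooth.

**No small gradients.** Suppose $|y_K|\le\gamma$. Let $p\le K-1$ be the largest index with $S_p>4$, or $p=0$ if there is none. Then $\|y_{>p}\|\le3$. Locally, $\Gamma_i=1$ for $i\le p+1$, and $r_{>p}$ does not depend on $y_{\le p}$. In particular,

$$\partial_{y_i}f=-16r_i/N\qquad(i\le p). \tag{9}$$

We find a direction with $|\dot s|\le1$ and $\|\dot y\|=O(V)$ along which $\dot f\le-1/2$. This implies $\|\nabla\tilde f\|=\Omega(1/V)$.

*Case 1: $s\le p+2$.* Here $\phi'=-1$, and $\omega_i=\omega_i'=0$ for $i\ge p+2$. Take

$$\dot s=1,\qquad\dot y_i=\omega_i'\ \ (i\le p+1),\qquad\dot y_i=-\lambda y_i\ \ (i\ge p+2),$$

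with $\lambda=1152A^2$. Then $\dot r_i=0$ for $i\le p+1$. Also $\dot S_{p+1}\le4A$, and $\dot S_l\le0$ for $l\ge p+2$. Hence, for $i\ge p+2$,

$$r_i\dot r_i\le y_i^2(4A\Gamma_i-\lambda\Gamma_i^2)\le4A^2y_i^2/\lambda.$$

Since $N\ge1$, we get $\dot f\le-1+16\cdot36A^2/\lambda=-1/2$.

*Case 2: $s>p+2$.* If $\|r_{\le p}\|\ge N/2$, then (9) gives $\|\nabla_yf\|\ge8$, and we are done. Otherwise take $\dot s=-1$, $\dot y_i=-\omega_i'$ for $i\le p$, and $\dot y_i=0$ for $i>p$. Then

$$\dot f=-\phi'(s)-\frac{16}N\sum_{i>p}r_i\omega_i'. \tag{10}$$

Every term with $p<i\le s-1$ is nonnegative, because $\omega_i\ge A/2$ and $|y_i|\le3$. If $s\ge K+2$, this already gives $\dot f\le-1$.

If $s<K+2$, put $n=\lfloor s\rfloor-p-1\ge1$. Let $b$ be the largest power of two not exceeding $\lceil n/2\rceil$, so that $4b\ge n+1$. Some $i^\ast\in(p,p+\lceil n/2\rceil]$ is a multiple of $b$. It satisfies

$$\frac{n+1}2\le s-i^\ast<n+1\le5b_{i^\ast}-1.$$

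Thus $\omega_{i^\ast}'=A$ and $\omega_{i^\ast}\ge An/2$. Only the index $\lfloor s\rfloor$ can contribute negatively to the sum in (10), and it contributes at least $-3A$. Therefore

$$\sum_{i>p}r_i\omega_i'\ge A(An/2-6)\ge6An.$$

The nonzero ramps with $i>p$ lie among $m=n+1$ consecutive indices and satisfy $\omega_i\le A\min\{5b_i,m\}$. At most one of these indices has $b_i\ge m$. For each power of two $b'<m$, at most $2m/b'$ of them have $b_i=b'$. Summing over $b'$,

$$\|\omega_{>p}\|^2\le101A^2m^2,\qquad\text{so}\qquad\|\omega_{>p}\|\le22An.$$

It follows that $N\le N/2+22An+4$, and hence $N\le45An$. Equation (10) gives $\dot f\le1-96/45<-1$.

**Embedding.** Put $\bar\omega=4+\sup_s\|\omega(s)\|$ and $\varrho_0=8\bar\omega$. Let $\mathcal P(x)=\vartheta(\|x\|/\varrho_0)x$, where $\vartheta$ is a fixed smooth $[0,1]$-valued function, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\psi$ vanish on $(-\infty,0]$, with $\psi'(t)=\min\{t,1\}$ for $t\ge0$. Define

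$$h_U(s,x)=\tilde f\big(s,U^\top\mathcal P(x)\big)+C_1\psi(\|x\|-\varrho_0),$$

where the absolute constant $C_1$ exceeds the Lipschitz constant of the first term by at least one. This function is $O(1)$-Lipschitz and $O(1)$-smooth, and its initial gap is at most $K+2$. By the support property of $\nabla f$, it is a chain with $\varrho=3\varrho_0$.

Consider a $K$-blind point. If $\|x\|\ge\varrho_0+1$, the radial term gives $\|\nabla h_U\|\ge1$. Otherwise $y=U^\top x$ satisfies $|y_K|\le\gamma$, and

$$\nabla_xh_U=U\nabla_y\tilde f+\theta x$$

for some $\theta\ge0$. If $\theta=0$, the bound for $\tilde f$ applies. If $\theta>0$, then $\|x\|>\varrho_0$, and two cases remain.

- If $\|y\|\le\varrho_0/2$, the component of $\nabla_xh_U$ orthogonal to the columns of $U$ has norm at least $\theta\|y\|$. Hence $\|\nabla\tilde f\|\le2\|\nabla h_U\|$.
- If $\|y\|>\varrho_0/2$, then $Y:=\|y_{\le p}\|\ge3\bar\omega$ and $N\le Y+\bar\omega$. By (9), the derivative of $h_U$ along the unit vector $\sum_{i\le p}y_iu_i/Y$ is at least $16(Y-\bar\omega)/(Y+\bar\omega)\ge8$.

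In all cases $\|\nabla h_U\|=\Omega(1/V)$. ∎

To finish C3, use the rescaled chain $a\eta\,h_U(\cdot/\eta)$, with $a=V\sqrt{2\varepsilon}/c_0$ and $\eta=C_0a/L$. It is $L$-smooth, and its squared gradient norm at $K$-blind points is at least $2\varepsilon$. Its initial gap is $O(\varepsilon K\log K/L)$, which is at most $F_0$ for a suitable $K=\Theta(P/\log P)$.

Its Lipschitz constant is $H=O(\sqrt{\varepsilon\log P})$. For $\varepsilon$ small in terms of $G,L,F_0$ alone, we have $K\ge2$ and $H\le G/4$. The two versions of Lemma 4, with $\mu=0$, give the two bounds in C3. ∎
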